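# The Complexity of Riemannian Newton-type Optimization on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian cubic regularization finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations. This rate is called optimal on the strength of Euclidean lower bounds. The standard hard instances, however, need a region that grows without bound as $\epsilon\to0$, while the manifolds most used in learning are compact. We determine how much compactness helps. On every compact Riemannian manifold of dimension $D\ge 90$, the best rate of any randomized algorithm, even one using derivatives of all orders, is $\epsilon^{-3/2+\Theta(1/D)}$. On spheres and on Grassmann manifolds of fixed rank, the constants in our bounds do not depend on the dimension. There, cubic regularization is optimal up to a constant for finding $(\epsilon,\sqrt\epsilon)$-optimal points if and only if $D=\Omega(\log(1/\epsilon))$. The proof folds a long descent path into a bounded ball without creating a stationary point along the way. It also gives lower bounds at every order of smoothness.

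## 1 Introduction

Many learning tasks minimize a non-convex loss over a set with a manifold structure. Principal component analysis (PCA), subspace learning and low-rank matrix completion can be posed on a Grassmann manifold, and normalization constraints lead to spheres. These sets are compact.

Second-order methods on manifolds are well understood from above. The Riemannian trust-region method [1] received global complexity bounds in [3]. Cubic regularization [15] was carried over to manifolds in [2, 18], where it needs $\mathcal O(\epsilon^{-3/2})$ iterations. Deng and Mu [8] combined it with subsampled gradients and Hessians. They proved a bound of $\mathcal O(\max(\epsilon_g^{-3/2},\epsilon_H^{-3}))$ iterations, which they call the optimal convergence complexity, and tested the method on Grassmann manifolds. Gutman and Lobo [10] recently treated methods of arbitrary order.

The evidence for optimality comes from Euclidean space. Cartis, Gould and Toint [6] showed that the analysis of cubic regularization is sharp there. Carmon, Duchi, Hinder and Sidford [5] proved that every randomized algorithm needs $\Omega(\epsilon^{-3/2})$ queries in high dimension. Wu et al. [17] obtained unconstrained lower bounds for gradient and Hessian queries already in logarithmic dimension. Lower bounds on curved spaces, such as [7], mainly concern geodesically convex problems under negative curvature.

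These results do not settle the compact case; see also the concluding discussion of [3]. There are two obstacles.

The first is space. The instance of [5] is a chain of $T$ orthogonal moves of length $\sqrt\epsilon$, which ends at distance $\sqrt{T\epsilon}$ from its start. Only $\mathcal O(1/\epsilon)$ such moves fit in a region of bounded diameter. Bending the chain does not immediately help, because two nearby valleys are normally separated by a saddle point, and a saddle point is stationary.

The second obstacle is that boundedness does make the problem easier. Vavasis [16] showed that a grid search speeds up gradient descent on a cube of fixed dimension. Bubeck and Mikulincer [4] improved his bounds, and Hollender and Zampetakis [12] obtained the tight rate in the plane.

We prove the following results for functions with a Lipschitz Hessian.

1. On every compact manifold of dimension $D\ge90$, the number $Q$ of queries needed to find an $\epsilon$-stationary point satisfies
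$$c\,\epsilon^{-\frac32\cdot\frac{D}{D+450}}\ \le\ Q\ \le\ C\,\epsilon^{-\frac32\cdot\frac{D}{D+3}},$$
with constants depending on the manifold (Theorems 2 and 4).
2. On spheres and fixed-rank Grassmann manifolds, bounds of this form hold for $(\epsilon,\sqrt\epsilon)$-optimal points with constants independent of $D$. The complexity is therefore $\Theta(\epsilon^{-3/2})$ precisely when $D=\Omega(\log(1/\epsilon))$ (Theorem 3 and Corollary 2).

The lower bounds are the main contribution. The upper bound adapts the warm start of [16]. Hiding a solution at the end of a path goes back to [11, 16], pairing a valley with a return path appears in [13], and revealing random data one piece at a time is the strategy of [5]. The new ingredient is a recursive folding step. It chains many hard problems in the same coordinates, with losses in smoothness and function value that are summable over the recursion.

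## 2 Notations and Preliminaries

Throughout, $\mathcal M$ is a smooth, connected, compact Riemannian manifold of dimension $D$ without boundary. We write $\nabla^if$ for the $i$-th covariant derivative, measured in operator norm, and $\mathrm{Exp}$ for the exponential map. The Grassmann manifold $\mathrm{Gr}(r,d)$ has its canonical metric and dimension $r(d-r)$.

Fix an integer $p\ge1$ and put
$$q=p+1,\qquad \nu=p+2+2/p .$$
Cubic regularization corresponds to $p=2$ and $\nu=5$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences. In particular, they do not depend on any dimension.

Let $\mathcal F_p(\mathcal M)$ be the set of smooth functions with $\|\nabla^if\|\le1$ everywhere for $0\le i\le p+1$.

**Definition 1 ($(\epsilon_g,\epsilon_H)$-optimality).** A point $x$ is $(\epsilon_g,\epsilon_H)$-optimal if $\|\mathrm{grad}f(x)\|\le\epsilon_g$ and $\lambda_{\min}(\mathrm{Hess}f(x))\ge-\epsilon_H$. Taking $\epsilon_H=\infty$ removes the second condition.

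A *query* at a point returns the value and the derivatives of all orders there. Algorithms may be randomized and adaptive, may query anywhere, and may compute without limit between queries.

**Definition 2 (Oracle Complexity).** $Q_p(\mathcal M;\epsilon_g,\epsilon_H)$ is the smallest query budget with which some algorithm returns an $(\epsilon_g,\epsilon_H)$-optimal point with probability at least $1/2$ for every $f\in\mathcal F_p(\mathcal M)$.

We use the classical interpolation inequality on an interval of length $w$:
$$\sup|u^{(i)}|\le C\big(w^{-i}\sup|u|+w^{q-i}\sup|u^{(q)}|\big),\qquad 0\le i\le q. \tag{1}$$
Applied along lines and combined with polarization, it gives dimension-free bounds in Euclidean spaces.

## 3 Proposed Construction

### 3.1 Search Problems

We first work at a scale where gradients must stay above $1/2$ and derivatives of order $q$ must stay bounded. The goal is to force about $N$ queries within a ball of radius about $N^{1/q}$.

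**Definition 3 (Search Problem).** A search problem on $\mathbb R^k$ with parameters $(\Delta,L,w,N,\delta)$ consists of a fixed smooth function $B$ and a random pair of smooth functions $(P,\Gamma)$, taking finitely many values, with these properties.

- **(S1)** $-\Delta\le P\le0$, $\;0\le\Gamma\le1$, $\;\|\nabla^qP\|\le L$, and $\|\nabla^i\Gamma\|\le C_0w^{-i}$ for $1\le i\le q$.
- **(S2)** For every $\mu\ge0$, we have $\|\nabla(B+P-\mu\Gamma)\|\ge\frac12$ wherever $\Gamma<1$.
- **(S3)** For every algorithm querying $P$, the index $\tau$ of its first query in the closed support of $\Gamma$ satisfies $\mathbb E\min(\tau,N)\ge(1-\delta)N$.

The constant $C_0$ depends only on $p$ and is fixed in Appendix A.1. The objective is $B+P$, and the *gate* $\Gamma$ marks its hidden solutions. The multiplier $\mu$ in (S2) allows a later stage to reward reaching the gate without creating other stationary points.

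### 3.2 The Folding Step

Take a search problem as above. Choose integers $J\ge2$ and $m\ge1$, a number $\lambda\ge2$ with $\lambda^m\ge2J$, and a width $W\ge w$. Set $R=10\lambda W$. We construct a problem in the variables
$$x\in\mathbb R^k,\qquad y=(y^0,y^1,y^2)\in(\mathbb R^m)^3,\qquad t\in\mathbb R,$$
and write $s=t/W$. Solving it will require solving $J$ independent copies $(P_j,\Gamma_j)$ of the old problem, all in the variable $x$.

**Profiles.** Fix smooth functions of one variable as follows.

- $\kappa=1$ on $(-\infty,1]$, $\kappa=0$ on $[2,\infty)$, and $\kappa'<0$ on $(1,2)$.
- $\omega$ is nondecreasing, equals $0$ on $(-\infty,\frac13]$, and equals $1$ on $[\frac23,\infty)$.
- $\varphi$ is convex and $\varphi(s)=|s|$ for $|s|\ge1$.
- $\beta$ is positive on $(2,12)$ and zero elsewhere. It has $\beta'\ge0$ on $[2,3]$, $\beta'\ge12$ on $[3,6]$, and $\beta'\le0$ on $[8,\infty)$.
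- $\beta_-$ equals $1$ on $[2,3]$ and vanishes outside $(1,4)$. Likewise, $\beta_+$ equals $1$ on $[6,8]$ and vanishes outside $(5,9)$. Each is monotone on both sides of its plateau.
- $\zeta\ge0$ vanishes outside $(-2,5)$. It has $\zeta'\ge0$ on $[-2,-1]$, $\zeta'\ge2$ on $[-1,3]$, and $\zeta'\ge-10$ on $[3,5]$.

These choices give
$$\varphi'-\beta'-\zeta'\le-1\quad\text{on }[-2,5]. \tag{2}$$

**Keys.** Take a maximal $10W$-separated set containing $0$ in the ball of radius $R$ in $\mathbb R^m$. By volume comparison it has at least $\lambda^m$ points. Split its nonzero points into $J$ parts, each of size at least $\lambda^m/(2J)$. Draw the key $\mathbf c_j$ uniformly from part $j$, independently of everything else, and set $\mathbf c_{-2}=\mathbf c_{-1}=\mathbf c_0=0$.

Key $j$ belongs to block $[j]=j\bmod3$. Define
$$\rho(u)=\sqrt{\|u\|^2+W^2/4},\qquad b(y)=\rho(y^0)+\rho(y^1)+\rho(y^2),$$
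$$\rho_j=\rho(y^{[j]}-\mathbf c_j),\qquad d_j=\|y^{[j]}-\mathbf c_j\|/W.$$

**Rooms.** For $1\le j\le J$, room $j$ is
$$\Sigma_j=\{y:\ d_{j-2}<2,\ d_{j-1}<2\}.$$
Two blocks are held near their keys, and block $[j]$ is free. Moving it to $\mathbf c_j$ enters the next room. Put
$$\chi=1-\prod_{j=1}^J\big(1-\kappa(d_{j-2})\kappa(d_{j-1})\big),\qquad \chi_0=\prod_{j=-2}^0\kappa(2d_j).$$
Then $\{\chi>0\}$ is the union $\Sigma$ of the rooms.

**Floor and ridge.** With $\Lambda=\Delta+4R$, define for $1\le j\le J$
$$E_j=P_j(x)+\rho_{j-2}+\rho_{j-1}+\rho_j-j\Lambda+\big(1-\Gamma_j(x)\big)\big(1-\kappa(d_j-2)\big)\big(\rho(y^{[j]})-\rho_j+R\big), \tag{3}$$
$$F_j=\rho_{j-3}+\rho_{j-2}+\rho_{j-1}-3(J+1-j)R,$$
and set $E_{J+1}=E_J$ and $F_0=F_1$. On $\Sigma_j$ let
$$h=E_j+\kappa(d_j-1)(E_{j+1}-E_j),\qquad g=F_j+\kappa(d_{j-3}-1)(F_{j-1}-F_j). \tag{4}$$
Let $e=\kappa(d_J-1)$ on $\Sigma_J$, and $e=0$ on the other rooms. Appendix A.1 checks that these definitions agree where rooms overlap.

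The *floor* $h$ descends toward the last room. Away from $\mathbf c_j$, the two occurrences of $\rho_j$ in (3) cancel until $x$ reaches the gate $\Gamma_j$. This keeps the next key hidden. The *ridge* $g$ descends toward the first room and uses only earlier keys.

**The folded problem.** Let $A=C_1JR$ for a sufficiently large absolute constant $C_1$, and define
$$
\begin{aligned}
B^+&=B(x)+b(y)+A\varphi(s),\\
P^+&=-A\beta(s)\chi-A\zeta(s)\chi_0+\omega(\chi)\big[\beta_-(s)(g-b)+\beta_+(s)(h-b)\big],\\
\Gamma^+&=\omega(\chi)\,\beta_+(s)\,e .
\end{aligned}\tag{5}
$$
Terms containing $\omega(\chi)$ are extended by zero outside $\Sigma$.

The term with $\beta$ digs a trench along the rooms. Inside a room, the objective can be stationary in $s$ near the original minimum, on the rim of the trench, or at its bottom. The functions $b$, $g$ and $h$ supply a slope in these three places. The term with $\zeta$ removes the stationary points of $b$ and $g$ at $y=0$.

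**Lemma 1 (Folding).** *Eq. (5) defines a search problem on $\mathbb R^{k+3m+1}$ with width $W$ and parameters*
$$N^+=JN,\qquad \delta^+=\delta+6JN^+\lambda^{-m},\qquad \Delta^+=(J+1)\Delta+CJR,$$
$$L^+=\max\Big\{L,\frac{C\Delta^+}{W^q}\Big\}+\frac{Cw}{W}\Big(L+\frac{\Delta}{w^q}\Big)+\frac{CR}{w^q}.$$

The proof is in Appendix A. When $J$ is large and $R\ll\Delta$, hardness and depth grow by almost the same factor. The gradient bound $1/2$ is preserved exactly.

### 3.3 Warm-started Cubic Regularization

The upper bound uses the following method, which needs derivatives only up to order two.

**Algorithm 1** (input: tolerance $\epsilon$ and net radius $\alpha$).

1. Query $f$ on an $\alpha$-net of $\mathcal M$.
2. Minimize the second-order Taylor model of $f(\mathrm{Exp}_z\eta)$ over net points $z$ and $\|\eta\|\le\alpha$. Set $x=\mathrm{Exp}_z\eta$ for a minimizing pair.
3. Until $x$ is $(\epsilon,\sqrt\epsilon)$-optimal, replace it by $\mathrm{Exp}_x\eta$, where $\eta$ globally minimizes
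$$\langle\mathrm{grad}f(x),\eta\rangle+\tfrac12\langle\eta,\mathrm{Hess}f(x)[\eta]\rangle+\tfrac13\|\eta\|^3 .$$

## 4 Complexity Analysis

### 4.1 Supporting Theorem

Repeated folding produces a hard instance inside a quadratic bowl.

**Theorem 1 (Hard Instances in the Unit Ball).** *Let $k\ge45$ and $0<\epsilon\le c$. There is a random smooth function $G:\mathbb R^k\to\mathbb R$, taking finitely many values, such that:*

1. *$G(z)-\|z\|^2$ vanishes for $\|z\|\ge1$, and its derivatives of orders $0,\dots,q$ are bounded by $C$.*
2. *Any algorithm making at most $c\,\epsilon^{-\frac qp\cdot\frac{k}{k+45\nu}}$ queries returns a point with $\|\nabla G\|\le\epsilon$ with probability at most $1/4$.*

The proof is in Appendix B.

### 4.2 Main Results

**Theorem 2 (Lower Bound on Every Compact Manifold).** *Let $D\ge90$ and $p\ge1$. There is $c_{\mathcal M,p}>0$ such that, for $0<\epsilon\le c_{\mathcal M,p}$,*
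$$Q_p(\mathcal M;\epsilon,\infty)\ \ge\ c_{\mathcal M,p}\;\epsilon^{-\frac{p+1}{p}\cdot\frac{D}{D+90\nu}} .$$

This bound concerns stationary points of any kind, including the maxima and saddle points forced by the topology of $\mathcal M$.

**Theorem 3 (Lower Bound with Dimension-free Constants).** *For every $r$ there is $c_r>0$ such that, whenever $D=r(d-r)\ge45$ and $0<\epsilon_g,\epsilon_H\le c_r$,*
$$Q_2(\mathrm{Gr}(r,d);\epsilon_g,\epsilon_H)\ \ge\ c_r\,\epsilon_g^{-\frac32\cdot\frac{D}{D+225}} .$$
*On the unit sphere of dimension $D\ge45$, the same bound holds with an absolute constant and $\epsilon_H=\infty$.*

The hard functions on $\mathrm{Gr}(r,d)$ agree with a PCA objective outside a small ball. Both theorems are proved in Appendix C.

**Theorem 4 (Complexity of Algorithm 1).** *Let $0<\epsilon<1$ and $f\in\mathcal F_2(\mathcal M)$. With a suitable net, Algorithm 1 returns an $(\epsilon,\sqrt\epsilon)$-optimal point using at most*
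$$C_{\mathcal M}\,\epsilon^{-\frac32\cdot\frac{D}{D+3}}$$
*queries. One can take $C_{\mathcal M}=Cr^{3/2}$ on $\mathrm{Gr}(r,d)$ and $C_{\mathcal M}=C$ on unit spheres.*

The proof is in Appendix D. Theorems 2 and 4 immediately give the first corollary.

**Corollary 1 (The Exponent on a Fixed Manifold).** *If $D\ge90$, then every limit point of $\log Q_2(\mathcal M;\epsilon,\infty)/\log(1/\epsilon)$ as $\epsilon\to0$ lies in*
$$\Big[\frac32-\frac{675}{D+450},\ \ \frac32-\frac{9}{2(D+3)}\Big].$$
*The same holds for $Q_2(\mathcal M;\epsilon,\sqrt\epsilon)$.*

**Corollary 2 (Optimality Threshold).** *Let $\epsilon\to0$ along a sequence of unit spheres, or of Grassmann manifolds of fixed rank, with dimensions $D=D(\epsilon)$. Then*
$$Q_2(\mathcal M;\epsilon,\sqrt\epsilon)=\Theta(\epsilon^{-3/2})\quad\Longleftrightarrow\quad D=\Omega(\log(1/\epsilon)).$$

*Proof.* The ratio $Q_2/\epsilon^{-3/2}$ is at most a constant times $\epsilon^{9/(2D+6)}$ by Theorem 4. This is bounded, and it tends to zero along any subsequence with $D=o(\log(1/\epsilon))$. If $D=\Omega(\log(1/\epsilon))$, Theorem 3 bounds the ratio below by a constant times $\epsilon^{675/(2D+450)}$, which is bounded away from zero. ∎

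### 4.3 Consequences for Subsampled Methods

The lower bounds apply to finite sums by taking every component equal to $f$. All subsampled derivatives are then exact. With its Lanczos solver, the method of [8] evaluates the objective and its derivatives at no more than two points per iteration.

Suppose that $r$ is fixed, $\sqrt{\epsilon_g}\le\epsilon_H\le c_r$, and $D=\Omega(\log(1/\epsilon_g))$. Theorem 3 shows that no method using a bounded number of evaluation points per iteration can improve the order of the iteration bound in [8].

For a fixed example, the synthetic PCA experiment of [8] uses $\mathrm{Gr}(5,1000)$. On that manifold, the optimal exponent for $(\epsilon,\sqrt\epsilon)$-optimality over $\mathcal F_2$ lies between $1.435$ and $1.4991$.

## 5 Conclusion

Compactness lowers the exponent $3/2$ of second-order optimization, but only by $\Theta(1/D)$. On spheres and fixed-rank Grassmann manifolds, the gain is at most a constant factor once the dimension is logarithmic in the inverse tolerance.

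Two questions remain open. Our bounds do not identify the exact exponent in a given dimension. They also do not decide whether the term $\epsilon_H^{-3}$ is necessary on compact manifolds when $\epsilon_H\ll\sqrt{\epsilon_g}$.

## A Appendix: Proof of Lemma 1

### A.1 Consistency and Property (S1)

Distinct keys of one block are $10W$ apart, so
$$d_i+d_j\ge10\qquad\text{if } i\ne j,\ [i]=[j]. \tag{6}$$
Any two rooms constrain a common block. By (6), their closures can meet only if they use the same key in that block. Hence only consecutive rooms meet.

On $\Sigma_j\cap\Sigma_{j+1}$ we have $d_{j-2},d_{j-1},d_j<2$, and every other key has distance greater than $8$. Both definitions of $h$ therefore give $E_{j+1}$. Both definitions of $g$ give $F_j$, and both definitions of $e$ give $0$. The support of $\omega(\chi)$ is a closed subset of the open set $\Sigma$, so the functions in (5) are smooth.

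The function $\rho$ is $1$-Lipschitz and all keys have norm at most $R$. Thus the last factor in (3) lies in $[0,2R]$. Moreover, $\rho_j$ plus the last term of (3) is a convex combination of $\rho_j$ and $\rho(y^{[j]})+R$. It follows that
$$-(J+1)\Lambda\le h-b\le0,\qquad -3(J+1)R\le g-b\le0, \tag{7}$$
and that
$$F_{j-1}\le F_j,\qquad E_{j+1}\le E_j\ \text{ when } d_j\le3. \tag{8}$$
For the last inequality with $j<J$, the last term of $E_j$ vanishes, so the difference is at most $\Delta+2R+2R-\Lambda=0$. Eq. (7) gives $-\Delta^+\le P^+\le0$.

Each radial cutoff is constant near its centre and has $i$-th derivative bounded by $CW^{-i}$, independently of $m$. Near any point, at most two factors in the product defining $\chi$ differ from $1$. Therefore $\|\nabla^i\Gamma^+\|\le C_0W^{-i}$ for a constant $C_0$ depending only on $p$. The old problem does not enter $\Gamma^+$, so this fixes $C_0$ without circularity.

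The differences $\rho_j-\rho(y^{[j]})$ have $i$-th derivative bounded by $CRW^{-i}$ for $0\le i\le q$. Locally we can thus write
$$P^+=a(y,t)+\sum_j\big[\pi_j(y,t)P_j(x)+v_j(y,t)\Gamma_j(x)\big], \tag{9}$$
with at most two indices $j$. Here $\pi_j\ge0$, $\sum_j\pi_j\le1$, and
$$\|\nabla^i\pi_j\|\le CW^{-i},\qquad\|\nabla^iv_j\|\le CRW^{-i},\qquad\|\nabla^qa\|\le C\Delta^+W^{-q}.$$

Differentiate (9) $q$ times along a unit vector $(\xi_1,\xi_2)$, where $\xi_1$ is its $x$-component. There are three groups of terms.

- The derivative of $a$ and the terms $\pi_j\nabla^qP_j$ contribute at most $C\Delta^+W^{-q}\|\xi_2\|^q+L\|\xi_1\|^q$. Since $q\ge2$, this is at most $\max\{L,C\Delta^+W^{-q}\}$.
- A term with $i\ge1$ derivatives on $\pi_j$ contributes at most $C(w/W)^i(L+\Delta w^{-q})$, by (1).
- The terms with $\Gamma_j$ contribute at most $CRw^{-q}$.

Their sum is at most $L^+$. This proves (S1).

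### A.2 Property (S2)

Fix $\mu\ge0$ and let $\Phi=B^++P^+-\mu\Gamma^+$. Subtracting $\mu\Gamma^+$ amounts to redefining $E_{J+1}=E_J-\mu$ in (4), and we use that convention here. Eq. (8) and the inequality $h\le b$ remain valid.

Let $\partial_j$ denote differentiation in the unit direction pointing away from $\mathbf c_j$ in block $[j]$. From the definition of $\rho$ and (6),
$$\partial_j\rho_j\ge1/\sqrt2\ \text{ if } d_j\ge\tfrac12,\qquad \partial_j\chi\le0\ \text{ if } 0<d_j\le4. \tag{10}$$
Take $C_1$ large enough that $A\ge W$ and $|\beta_-'(g-b)|\le A/4$. Then $|\partial_s\Phi|\ge A/2$ implies $\|\nabla\Phi\|\ge1/2$. Choose an absolute constant $\eta_0\in(0,\frac13)$ such that $\eta_0\sup|\beta'|\le\frac14$ and $\beta'\le\frac14$ on $[2,2+\eta_0]$.

Consider a point with $\Gamma^+<1$.

**Case 1: $-2\le s\le5$ and $d_{-2},d_{-1},d_0\le1$.** Here $\chi=1$, $\nabla\chi=0$, the function $g-b$ is locally constant, and $\beta_+=\beta_+'=0$.

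If $d_j\ge\frac12$ for some $j\le0$, then $\partial_j\chi_0\le0$ and so $\partial_j\Phi\ge\partial_j\rho_j\ge\frac12$. Otherwise $\chi_0=1$, and (2) gives $\partial_s\Phi\le-A+A/4$.

We now exclude Case 1. The term $\zeta\chi_0$ then vanishes near the point.

**Case 2: $s\le1$.** If $s\le-1$, then $\partial_s\Phi=-A$. If $|s|\le1$, then $\nabla_y\Phi=\nabla b$. Some $j\le0$ has $d_j>1$, so (10) applies.

**Case 3: $1\le s\le2+\eta_0$, or $s\ge8$, or both $s\ge1$ and $\chi\le\eta_0$.** For $s\ge1$,
$$\partial_s\Phi=A-A\beta'\chi+\omega(\chi)\big[\beta_-'(g-b)+\beta_+'(h-b)\big]. \tag{11}$$
In each of the three situations, $\beta'\chi\le\frac14$ and $\omega(\chi)\beta_+'(h-b)\ge0$. Hence $\partial_s\Phi\ge A/2$.

**Case 4: $2+\eta_0\le s\le8$ and $\eta_0\le\chi\le\frac23$.** Locally,
$$\chi=1-\big(1-\kappa(d_{j-2})\kappa(d_{j-1})\big)\big(1-\kappa(d_{j-1})\kappa(d_j)\big),$$
possibly with the second factor omitted. The three distances belong to different blocks. When $0<\chi<1$, one of the products lies in $(0,1)$, and neither equals $1$. Some partial derivative with respect to a distance is then negative. Compactness of $[0,2]^3$ gives $\|\nabla\chi\|\ge c/W$ in the present case.

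Differentiate $\Phi$ along $\xi=-\nabla\chi/\|\nabla\chi\|$. Since $\omega'\ge0$ and $g,h\le b$, the dependence through $\chi$ contributes at least $A\beta(s)\|\nabla\chi\|\ge cA/W$.

The vector $\xi$ has components only in blocks containing a key with $d_i<2$. In such a block, all cutoffs in (3) and (4) are locally constant. The remaining dependence of $\Phi$ on that block is therefore a convex combination of translates of $\rho$, plus a constant. These terms contribute at least $-\sqrt3$ in total. For large $C_1$ we obtain $\partial_\xi\Phi\ge\frac12$.

In the remaining cases $\chi\ge\frac23$, so $\omega(\chi)=1$ and $\omega'(\chi)=0$.

**Case 5: $3\le s\le6$.** Here $\beta'\chi\ge8$ and $\beta_+'\ge0$. Eq. (11) gives $\partial_s\Phi\le-A$.

**Case 6: $6\le s\le8$.** The $(x,y)$-gradient of $\Phi$ equals that of $B+h-A\beta(s)\chi$. Let $j$ be the largest index with $y\in\Sigma_j$. Then $d_j\ge2$. For $j<J$ this follows from maximality, and for $j=J$ from $\Gamma^+<1$.

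Suppose $d_j\le3$. Then $\partial_jE_j=\partial_jE_{j+1}=\partial_j\rho_j$. By (8), differentiating the cutoff in (4) adds a nonnegative term. With (10), this gives $\partial_j\Phi\ge\frac12$.

Suppose instead $d_j>3$, so that $h=E_j$ locally. If $d_i\ge1$ for some $i\in\{j-2,j-1\}$, then $\partial_i\Phi\ge\frac12$ by (10). Otherwise $\chi=1$ locally, and there are two possibilities.

- If $\Gamma_j(x)=1$, then $\partial_j\Phi=\partial_j\rho_j\ge\frac12$.
- If $\Gamma_j(x)<1$, then $\nabla_x\Phi=\nabla(B+P_j-\mu'\Gamma_j)$, where $\mu'\ge0$ is the product of the last two factors in (3). Property (S2) of the old problem applies.

**Case 7: $2\le s\le3$.** The $y$-gradient of $\Phi$ equals that of $g-A\beta(s)\chi$. Let $j$ be the smallest index with $y\in\Sigma_j$. If $j\ge2$, then $d_{j-3}\ge2$.

If $j\ge2$ and $d_{j-3}\le3$, both $F_j$ and $F_{j-1}$ contain $\rho_{j-3}$. Eqs. (8) and (10) then give $\partial_{j-3}\Phi\ge\frac12$.

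In every other situation $g=F_j$ locally. If $d_i\ge1$ for some $i\in\{j-2,j-1\}$, then $\partial_i\Phi\ge\frac12$. Otherwise $\chi=1$ locally and $d_{j-3}>1$, where for $j=1$ we use the exclusion of Case 1. Hence $\partial_{j-3}\Phi\ge\frac12$.

These cases cover all points, which proves (S2).

### A.3 Property (S3)

Run an algorithm against a simulated oracle with stages $1,\dots,J$. At the start of stage $j$, the keys and the copies with indices below $j$ are revealed. Call a query $(x,y,t)$ in this stage *lucky* if $d_i\le4$ for some $i\ge j$.

The simulator answers from (3)–(5), omitting the rooms after $j$ and setting every cutoff of a key $i\ge j$ to zero. The answer is correct for any query that is not lucky.

If $x\notin\operatorname{supp}\Gamma_j$, the simulator's expression for $E_j$ is locally
$$P_j(x)+\rho_{j-2}+\rho_{j-1}+\rho(y^{[j]})+R-j\Lambda .$$
The answer then uses only revealed data and one query to $P_j$. If $x\in\operatorname{supp}\Gamma_j$, the simulator reveals $\mathbf c_j$ and $(P_j,\Gamma_j)$, answers, and ends the stage. After stage $J$ it answers truthfully.

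Let $\tau_j$ be the number of queries in stage $j$, with $\tau_j=\infty$ if that stage is never completed. Earlier stages are independent of copy $j$, and stage $j$ is an algorithm querying $P_j$. Hence $\mathbb E\min(\tau_j,N)\ge(1-\delta)N$.

Before each query, the unrevealed keys are independent of the simulated history. Each of the query's three blocks is within $4W$ of at most one point of the separated set. That point equals an unrevealed key with probability at most $2J\lambda^{-m}$. The probability of a lucky query among the first $N^+$ is therefore at most $6JN^+\lambda^{-m}$.

If there is no such query, the simulated and real runs agree for $N^+$ queries. A query in $\operatorname{supp}\Gamma^+$ has $d_J\le3$, so it would be lucky during any stage. On this event the real hitting time $\tau^+$ satisfies
$$\min(\tau^+,N^+)\ge\min\Big(\sum_j\tau_j,\,JN\Big)\ge\sum_j\min(\tau_j,N).$$
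The last sum never exceeds $N^+$. Taking expectations gives $\mathbb E\min(\tau^+,N^+)\ge(1-\delta^+)N^+$. ∎

## B Appendix: Proof of Theorem 1

### B.1 Choice of Parameters

Let $N=2^n$ with an integer $n\ge16$ to be chosen later. Set
$$\ell=\max\{16,\lceil45n/k\rceil\},\qquad\lambda=2^\ell,\qquad H=\lambda^{(q+1)/p}.$$
Then $\ell\le n$ and $\lambda\le2^{16}N^{45/k}$.

Starting from $n$, apply $i\mapsto\lfloor2i/3\rfloor$ until the value is at most $\ell$. List the values as $n_1<\dots<n_K=n$. They satisfy $2\ell/3\le n_1\le\ell$ and $\sum_ln_l\le3n$. With $n_0=0$, define
$$N_l=2^{n_l},\qquad W_l=(HN_l)^{1/q},\qquad R_l=10\lambda W_l,$$
and, for $l\ge1$,
$$J_l=N_l/N_{l-1},\qquad m_l=\lceil3n_l/\ell\rceil.$$
Folding $K$ times with these parameters adds
$$\sum_{l=1}^K(3m_l+1)\le\sum_{l=1}^K\Big(\frac{9n_l}{\ell}+4\Big)\le\sum_{l=1}^K\frac{15n_l}{\ell}\le\frac{45n}{\ell}\le k$$
coordinates.

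On the remaining coordinates, possibly none, start from $B(x)=\sqrt{\|x\|^2+W_0^2/4}$, $P=0$ and $\Gamma=1$. This is a search problem with parameters $(0,0,W_0,1,0)$. Applying Lemma 1 for $l=1,\dots,K$ gives a problem $(B,P,\Gamma)$ on $\mathbb R^k$ with hardness $N$. Since $\lambda^{m_l}\ge N_l^3$ and $n_1\ge11$,
$$\delta_K\le\sum_{l=1}^K 6/N_l\le1/8. \tag{12}$$

Next put
$$\theta_l=\frac{R_l}{W_{l-1}^q}=\frac{10\,(N_l/\lambda)^{1/q}}{N_{l-1}} .$$
We have $\theta_1\le10$. For $l\ge2$, the bounds $q\ge2$ and $N_{l-1}\ge N_l^{2/3}/2$ give $\theta_l\le20N_l^{-1/6}$. Also $J_l\ge N_l^{1/3}$. The $N_l$ are distinct powers of two, so
$$\sum_l\theta_l\le C,\qquad\sum_lJ_l^{-1/q}\le C.$$
With $u_l=\Delta_l/W_l^q$, Lemma 1 gives
$$u_l\le(1+J_l^{-1})u_{l-1}+C\theta_l,$$
$$L_l\le\max\{L_{l-1},Cu_l\}+CJ_l^{-1/q}(L_{l-1}+u_{l-1})+C\theta_l .$$
The first recursion yields $u_l\le C$, and the second then yields $L_l\le C$, uniformly in $l$ and $K$.

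### B.2 Behavior Far from the Origin

The coordinates are divided into blocks: the initial block at level $0$, and the blocks $y^0,y^1,y^2,t$ at each later level. Call a block of level $l$ *large* if its norm is at least $3R_l$. We claim that the outward radial derivative of $B+P$ in a large block is at least $1/2$.

Consider first the level at which the block is introduced. For a large $t$-block, $P^+$ and $\Gamma^+$ vanish locally, and the derivative is $A/W\ge1$.

For a large $y$-block, all its key cutoffs vanish locally. Thus $\Gamma^+$ is locally independent of the block, and the objective depends on it through a convex combination of functions $\rho(u-\mathbf c)$ with $\|\mathbf c\|\le R_l$. When $\|u\|\ge3R_l$, the cosine of the angle between $u$ and $u-\mathbf c$ is at least $\sqrt8/3$. Each such function therefore has radial derivative at least $2/3$. The same bounds hold for the initial block and for $B$ alone.

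At each later level, (9) shows that the derivative in this block is a convex combination of those of $B$ and $B+P_j$. The old gates contribute nothing, and the new gate is independent of all old coordinates. The claim follows by induction.

Put $R_*=6(\sum_{l=0}^KR_l^2)^{1/2}$. Every point of norm at least $R_*$ has a large block. The widths grow at least geometrically, so
$$R_*^q\le CR_K^q\le C\lambda^\nu N\le CN^{1+45\nu/k}. \tag{13}$$

### B.3 Main Proof

The function $B$ is a sum of functions of separate blocks. The amplitude at level $l$ satisfies $A_l\le C\Delta_l\le CW_l^q$. Hence $\|\nabla^qB\|\le C$, and on the ball of radius $4R_*$,
$$|B|\le CR_*\sum_lW_l^{p}\le CR_*^q .$$
We also have $|P|\le CR_*^q$ and $\|\nabla^qP\|\le C$. By (1), the function
$$G_1(z)=R_*^{-q}(B+P)(R_*z)$$
has derivatives of orders $0,\dots,q$ bounded by $C$ on $\|z\|\le3$. For a sufficiently large constant $C_2$, define
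$$G_2(z)=\kappa(\|z\|-1)\,G_1(z)+C_2\big(1-\kappa(\|z\|)\big)\|z\|^2 .$$
We bound its gradient in three regions.

- For $\|z\|\le1$, (S2) gives $\|\nabla G_2\|\ge R_*^{-p}/2$ unless $\Gamma(R_*z)=1$.
- For $1\le\|z\|\le2$, the point $R_*z$ has a large block. In its outward direction, $G_1$ has derivative at least $R_*^{-p}/2$ and the second term is nondecreasing.
- For $\|z\|\ge2$, the radial derivative is at least $4C_2-C\ge1$.

Let $G(z)=G_2(3z)/(9C_2)$. This satisfies assertion 1. By (13), unless $\Gamma(3R_*z)=1$,
$$\|\nabla G(z)\|\ge c\,N^{-\frac pq(1+45\nu/k)} .$$
Choose $N$ as the largest power of two for which the right side exceeds $\epsilon$. For small $\epsilon$, uniformly in $k\ge45$, we have $N\ge2^{16}$ and
$$N\ge c\,\epsilon^{-\frac qp\cdot\frac k{k+45\nu}} .$$

One query to $P$ simulates one query to $G$. Suppose an algorithm makes fewer than $N/2$ queries, and treat its output as one further query. Success implies $\tau\le N/2$. By (S3), (12) and Markov's inequality applied to $N-\min(\tau,N)$, this has probability at most $2\delta_K\le1/4$. ∎

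## C Appendix: Theorems 2 and 3

Write $V(z)=G(z)-\|z\|^2$, with $G$ from Theorem 1. In each proof we construct a random function on the manifold whose queries can be simulated by single queries to $G$. An algorithm succeeding with probability $1/2$ on every such function must then exceed the budget in Theorem 1.

### C.1 Main Proof of Theorem 2

Fix a Morse function $f_0$ on $\mathcal M$, which has finitely many critical points [14]. Put $k=\lceil D/2\rceil$. At each critical point, at least $k$ Hessian eigenvalues have the same sign. The Morse lemma therefore gives disjoint charts $(u,v)\in\mathbb R^k\times\mathbb R^{D-k}$ in which
$$f_0=\text{const}\pm\Big(\|u\|^2+\sum_i\sigma_iv_i^2\Big),\qquad\sigma_i\in\{-1,1\}.$$
In every chart, using the same $G$ and that chart's sign, add
$$\pm\,a^2\,V(u/a)\,\kappa\big(\|v\|/(C_3a)\big).$$
Here $C_3$ is a large constant. The number $a>0$ is then fixed small enough that $\{\|u\|\le a,\ \|v\|\le2C_3a\}$ lies inside each chart. Call the resulting function $f$. Its derivatives up to order $q$ are bounded in terms of $\mathcal M$ and $p$.

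Outside the modified sets, the gradient is bounded away from zero by compactness. Inside one of them, if $\|v\|\ge C_3a$, then
$$\|\nabla_vf\|\ge2C_3a-Ca/C_3\ge a .$$
If $\|v\|\le C_3a$, then $\nabla_uf=\pm a\nabla G(u/a)$.

Divide $f$ by a constant so that it lies in $\mathcal F_p(\mathcal M)$. For small $\epsilon$, every point with Riemannian gradient norm at most $\epsilon$ now yields a point with $\|\nabla G\|\le C_{\mathcal M,p}\,\epsilon$. Apply Theorem 1 with this tolerance, and use $k/(k+45\nu)\ge D/(D+90\nu)$. ∎

### C.2 Main Proof of Theorem 3

Represent a subspace by its orthogonal projector $\Pi$, with upper left $r\times r$ block $\Pi_{11}$. Let $\Pi_0$ project onto the first $r$ coordinates. Consider the PCA objective
$$f_0(\Pi)=r-\operatorname{tr}\Pi_{11}=\tfrac12\|\Pi-\Pi_0\|_F^2=\sum_i\sin^2\vartheta_i,$$
where the $\vartheta_i$ are the principal angles to $\Pi_0$.

On $\{f_0<1/8\}$ use the chart
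$$u=\Pi_{21}\Pi_{11}^{-1/2}\in\mathbb R^{(d-r)\times r},\qquad\text{with inverse}\quad u\mapsto\operatorname{span}\begin{pmatrix}(I-u^Tu)^{1/2}\\u\end{pmatrix}.$$
In this chart $f_0=\|u\|_F^2$. Take $G$ in dimension $k=D$, and set
$$f=f_0+\tfrac1{16}V(4u),$$
extending the second term by zero.

*Smoothness.* The formula for $u$ is defined for all symmetric matrices with $\|\Pi-\Pi_0\|_F\le1/2$. The binomial series and submultiplicativity of the Frobenius norm bound its first three derivatives there by absolute constants. The function $f_0$ is affine in $\Pi$, with gradient norm $\sqrt r$.

Unit-speed geodesics have the form $e^{t\Omega}\Pi e^{-t\Omega}$, with $\Omega$ skew-symmetric and $\|\Omega\|_F=\sqrt2$. Parallel transport is given by the same conjugation [9]. The first three covariant derivatives of $f$ are therefore determined by partial derivatives at the origin of
$$(t,s)\mapsto f\big(e^{t\Omega}e^{s\Omega'}\Pi e^{-s\Omega'}e^{-t\Omega}\big).$$
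The partial derivatives of the argument are iterated commutators, whose Frobenius norms are bounded by absolute constants. Hence $f/C_r\in\mathcal F_2$ for a constant $C_r$ depending only on $r$.

*Points with $f_0\ge1/16$.* Here $f$ and $f_0$ have the same derivatives. If every $\vartheta_i\le\pi/3$, then
$$\|\mathrm{grad}f\|^2=\sum_i\sin^2(2\vartheta_i)\ge f_0\ge1/16.$$
Otherwise, varying an angle $\vartheta_i>\pi/3$ gives a unit-speed geodesic along which the second derivative is $2\cos2\vartheta_i\le-1$. For tolerances below a suitable $c_r$, no such point is $(\epsilon_g,\epsilon_H)$-optimal for $f/C_r$.

*Points with $f_0<1/16$.* Here $f=G(4u)/16$. The inverse chart has derivative bounded by an absolute constant, again by the binomial series. Thus $\|\nabla G(4u)\|\le C\|\mathrm{grad}f\|$. Theorem 1, with $p=2$ and tolerance $CC_r\epsilon_g$, proves the claim for $\mathrm{Gr}(r,d)$.

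On the unit sphere, write a point as $(x',x_{D+1})$ and take $f_0=x_{D+1}$. Near each pole, the chart $u=x'/\sqrt{1+|x_{D+1}|}$ gives $f_0=\pm(1-\|u\|^2)$. Replace this by $\pm(1-G(4u)/16)$. On $\|u\|\le1/4$, the chart and its inverse have dimension-free derivative bounds. Outside these two caps the gradient norm is at least $1/3$. Theorem 1 then applies with absolute constants and without a Hessian condition. ∎

## D Appendix: Proof of Theorem 4

Along a geodesic of length at most $\alpha$, the second-order Taylor model has error at most $\alpha^3/6$. A global minimizer lies within $\alpha$ of a net point. Step 2 therefore returns a point with $f(x)-\min f\le\alpha^3/3$. This gap is also at most $2$.

In Step 3, the minimizer $\eta$ has nonpositive model value. It also satisfies the optimality conditions of [15],
$$\mathrm{grad}f(x)+\mathrm{Hess}f(x)[\eta]=-\|\eta\|\eta,\qquad\mathrm{Hess}f(x)\succeq-\|\eta\|\,\mathrm{Id}.$$
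Since $\|\nabla^3f\|\le1$, Taylor expansion with parallel transport gives, at $x^+=\mathrm{Exp}_x\eta$,
$$f(x^+)\le f(x)-\tfrac16\|\eta\|^3,\qquad\|\mathrm{grad}f(x^+)\|\le\tfrac32\|\eta\|^2,\qquad\lambda_{\min}(\mathrm{Hess}f(x^+))\ge-2\|\eta\|.$$
If $x^+$ is not $(\epsilon,\sqrt\epsilon)$-optimal, then $\|\eta\|>\sqrt\epsilon/2$, and $f$ decreases by at least $\epsilon^{3/2}/48$. With $T=\epsilon^{-3/2}$, Step 3 thus uses at most $\min\{16\alpha^3,96\}\,T+2$ queries.

The exponential map at any point sends a Euclidean ball onto $\mathcal M$ and is Lipschitz on that ball. Hence $\mathcal M$ has $\alpha$-nets of size at most $(1+K_{\mathcal M}/\alpha)^D$ for some constant $K_{\mathcal M}$.

On $\mathrm{Gr}(r,d)$ the ball can have radius $\pi\sqrt r/2$. The map is $1$-Lipschitz, because the matrix exponential is $1$-Lipschitz on skew-symmetric matrices. We may therefore take $K_{\mathcal M}=\pi\sqrt r$. On the unit sphere we may take $K_{\mathcal M}=2\pi$.

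Let $S=T^{1/(D+3)}>1$ and $\alpha=K_{\mathcal M}/(S-1)$. The net has at most $S^D$ points. If $S\ge2$, then $\alpha^3T\le8K_{\mathcal M}^3S^D$. If $S<2$, then $T\le8S^D$. In both cases the total number of queries is at most
$$C(1+K_{\mathcal M}^3)\,S^D=C(1+K_{\mathcal M}^3)\,\epsilon^{-\frac32\cdot\frac D{D+3}} .\qquad∎$$
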